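\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ym}{y_{\min}}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{Nearly optimal proposals for agent-based epidemic models on arbitrary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agent-based epidemics on a contact network are often observed only through noisy counts of infections. Ju, Heng and Jacob (2021) built sequential Monte Carlo proposals for such models by averaging out the network and the individual rates, and bounded their Kullback--Leibler divergence to the smoothing distribution. We show that this divergence can grow linearly with the population size $N$, even for one time step and data drawn from the model. We then construct proposals whose divergence is at most $\eps$, at a cost polynomial in $N$, the horizon $T$ and $1/\eps$. The network may be sparse or dense and the rates are arbitrary. The guarantee holds when the smallest count $\ym$ exceeds an explicit threshold and the likelihood is at least $\exp\{-c(1-\rho)\ym/\Lambda^2\}$, where $\rho$ is the reporting rate and $\Lambda$ measures how far one random event can propagate. It thus covers exponentially unlikely observations as well as typical ones. Unless $\mathrm{NP}=\mathrm{RP}$, the dependence of the exponent on $\Lambda$ is optimal up to a factor of order $\log^2\Lambda$.
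\end{abstract}

\section{Introduction}
\subsection{Likelihood-based inference for agent-based epidemics}
An agent-based epidemic model follows the health status of each of $N$ individuals over time. Under partial observation it is a hidden Markov model with exponentially many states. Its likelihood is commonly estimated by sequential Monte Carlo (SMC), for instance inside particle MCMC \citep{adh}. The effort needed is governed by the Kullback--Leibler (KL) divergence from the proposal to the smoothing distribution \citep{cd}. Controlled SMC \citep{gjl,hbdd} reduces this divergence by steering the proposal with an approximation of the backward information filter (BIF).

\citet{jhj} developed this approach for heterogeneous agents observed through aggregate counts. Other proposals treat the agents as independent during the backward pass \citep{rjf,mss}. \citet{cal} replace the likelihood by a categorical approximation and prove that its maximizer is consistent, for individual-level observations and interactions that are averages over the population. We know of no earlier guarantee, on general networks, that the likelihood of the counts can be approximated at a cost polynomial in both $N$ and the horizon.

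The closest mathematical precedents concern sampling combinatorial objects of a prescribed size. \citet{dp} located a computational threshold for independent sets of a given size. \citet{jpss} combined exponential tilting, zero-free regions and local limit theorems, and \citet{kpp} gave a multivariate version for colourings. We follow the same plan. Those works treat graphs of bounded degree and a fixed number of counts, whereas here the degrees are unrestricted and the number of counts grows with the horizon.

\subsection{Proposals for network epidemics observed through counts}
We use the susceptible-infected-susceptible (SIS) model of \citet[Section 3]{jhj}. There are $N\geq2$ agents on an undirected network, and agent $n$ has neighbours $\mathcal N(n)$ and degree $\mathcal D(n)\geq1$. Its state $X_t^n$ at time $t\in[0:T]$ is $1$ if it is infected and $0$ otherwise. The initial states are independent with $\PP(X_0^n=1)=\alpha_0^n$. Given $X_{t-1}=x_{t-1}$, the agents move independently with
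\begin{equation}\label{eq:model}
\PP(X_t^n=1\mid x_{t-1})=
\begin{cases}
\lambda^n\mathcal D(n)^{-1}\sum_{m\in\mathcal N(n)}x_{t-1}^m,& x_{t-1}^n=0,\\
1-\gamma^n,& x_{t-1}^n=1.
\end{cases}
\end{equation}
The numbers $\alpha_0^n,\lambda^n,\gamma^n\in[0,1]$ are arbitrary. With $I_t$ the number of infected agents, the observations are conditionally independent variables $Y_t\sim\Bin(I_t,\rho)$, where $\rho\in(0,1)$. We drop the parameters from the notation and write
\[
x=x_{0:T},\quad y=y_{0:T},\quad \ym=\min_t y_t,\quad d=T+1,\quad \bar\rho=1-\rho,\quad \ell=\log(2N).
\]
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Costs count arithmetic operations, elementary functions and uniform random draws.

The proposal $q$ of \citet{jhj} uses the BIF of a homogeneous, fully mixed population. Their Propositions 3.1 and 3.2 bound $\KL(p(x|y)\mid q(x))$ by the error of this coarse-graining, multiplied by maximal density ratios and by reciprocals of minimal predictive probabilities. We show in Proposition~\ref{prop:coarse} that the divergence itself can be of order $N$, so a substantially better bound requires a different proposal.

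Our main result, Theorem~\ref{thm:main}, provides one. For counts above an explicit threshold, and at a cost polynomial in $N$, $T$ and $1/\eps$, it achieves
\[
\max_x\log\frac{p(x|y)}{q(x)}\leq\eps
\qquad\text{whenever}\qquad
p(y)\geq\exp\{-c\bar\rho\,\ym/\Lambda^2\}.
\]
The quantity $\Lambda$ is defined in Section~\ref{sec:anc}. One can take $\Lambda=4^{T+1}$ on every regular network, from the cycle to the complete graph, and $\Lambda$ polynomial in $T$ on lattices. Proposition~\ref{prop:hard} shows that the problem becomes NP-hard when the exponent is multiplied by $C\log^2\Lambda$.

Section~\ref{sec:tilt} studies an exponentially tilted version of the model. Section~\ref{sec:sis} builds the proposal and states the lower bounds. Section~\ref{sec:sir} adds immunity, and Section~\ref{sec:disc} discusses the limits of the results. The proofs are collected in the appendices.

\section{Tilted agent-based model}\label{sec:tilt}
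We call a pair $v=(t,n)$ a site. The set $V$ of sites has $J=Nd$ elements, which we order by time and then by agent. A prefix $z$ assigns states to the first $j$ sites, for some $j\in[0:J]$. We write $\PP_z$ and $\E_z$ for the law of $(X,Y)$ obtained by running the model forward from $z$. Define
\[
K_z(h)=\log\E_z[e^{h\cdot Y}],\qquad m_t(z)=\E_z[Y_t].
\]
For $h\in\mathbb R^d$, the tilted law $\PP_{z,h}$ has density $e^{h\cdot Y-K_z(h)}$ with respect to $\PP_z$. Under it, $Y$ has mean $\nabla K_z(h)$ and covariance $\Sigma_z(h)=\nabla^2K_z(h)$. Summing over $Y$ shows that the tilt reweights the trajectory by $\prod_t c_t^{I_t}$, and that given the trajectory the $Y_t$ are independent $\Bin(I_t,\rho_t)$ variables, where
\begin{equation}\label{eq:ct}
c_t=1+\rho(e^{h_t}-1),\qquad \rho_t=\rho e^{h_t}/c_t .
\end{equation}

\subsection{Ancestries}\label{sec:anc}
We use a graphical construction in the manner of \citet{harris}, in which the sites carry independent inputs. The input at $(0,n)$ is the initial state. For $t\geq1$, the input at $(t,n)$ consists of a recovery indicator with mean $\gamma^n$ and an independent contact. The contact equals each neighbour of $n$ with probability $\lambda^n/\mathcal D(n)$ and is absent otherwise. An infected agent recovers if its indicator is one, and a susceptible agent becomes infected if its contact was infected at time $t-1$. This reproduces \eqref{eq:model}.

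The parents of $(t,n)$ are $(t-1,n)$ and, if there is a contact $m$, the site $(t-1,m)$. The ancestry $A_v$ is the random set formed by $v$ and all its ancestors. The inputs on $A_v$ determine the state at $v$. Let $L$ be the largest possible size of an ancestry, and set
\begin{equation}\label{eq:Lambda}
\kappa=\max_{u\in V}\sum_{v\in V}\PP(u\in A_v),\qquad \Lambda\geq L\kappa,\qquad r=\frac1{6000\Lambda}.
\end{equation}
Here $\Lambda$ is any known upper bound on $L\kappa$.

Two such bounds are immediate. A site has at most two parents, and on average at most $1+b$ children, where $b=\max_m\sum_{n\in\mathcal N(m)}\lambda^n/\mathcal D(n)$. Hence
\[
L\leq 2^{T+1}-1,\qquad \kappa\leq\sum_{k=0}^T(1+b)^k .
\]
On a regular network $b\leq1$, so $\Lambda=4^{T+1}$ is valid whatever the degree. Next, if every ball of radius $T$ holds at most $n_T$ agents, then $L,\kappa\leq dn_T$. On a $k$-dimensional grid this gives $\Lambda=d^2(2T+1)^{2k}$.

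\subsection{Cumulant bounds}
Our first result controls the tilted model for complex tilts of size $r$.

\begin{proposition}\label{prop:cum}
For every prefix $z$, the function $K_z$ is analytic on $\{h\in\mathbb C^d:\|h\|_\infty\leq2r\}$. On this set, for all $s,s',t\in[0:T]$,
\[
|\partial_tK_z-m_t(z)|\leq \frac{m_t(z)}{10},\qquad
|\partial_s\partial_tK_z|\leq C\Lambda m_t(z),\qquad
|\partial_{s'}\partial_s\partial_tK_z|\leq C\Lambda^2m_t(z).
\]
\end{proposition}

The proof, in Appendix~\ref{app:cum}, uses a polymer representation and the classical criterion for the absence of zeros \citep{gk,kp,dob}. Conditions stated through the degree of a fixed dependency graph, as in the counting local lemma of \citet{lll}, are of no use on a dense network, where all agents are dependent after one step. We instead count overlaps of the random ancestries, which involves only the expected number of descendants $\kappa$.

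\subsection{Sampling of agent states}
Let $h\in[-r,r]^d$. Call a site at time $t$ favoured if it is infected and $c_t\geq1$, or if it is not infected and $c_t<1$. Algorithm~\ref{alg:sweep} keeps the ancestries of a few favoured sites and simulates everything else again. It is an auxiliary variable Gibbs sampler in the spirit of \citet{es} and of the field dynamics of \citet{cfyz}.

\begin{algorithm}[ht]
\KwIn{Prefix $z$, tilt $h$ and current inputs}
compute all states from $z$ and the inputs\\
mark each favoured site $(t,n)$ independently with probability $p_t=1-\min(c_t,1/c_t)$\\
keep the inputs on the ancestries of the marked sites\\
redraw all other inputs from their original distributions\\
\KwOut{New inputs}
\caption{One sweep for the tilted model}\label{alg:sweep}
\end{algorithm}

\begin{proposition}\label{prop:mix}
Let $h\in[-r,r]^d$. Each sweep costs $\bigo(J)$. From any starting inputs, the trajectory obtained after $k$ sweeps is within total variation distance $J2^{-k}$ of its law under $\PP_{z,h}$.
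\end{proposition}

Appendix~\ref{app:mix} proves this by a coupling argument.

\section{Susceptible-Infected-Susceptible model}\label{sec:sis}
We propose one site at a time. Let $f(a|z)$ be the probability under $\PP_z$ that the next site takes the state $a$, and let $za$ be the extended prefix. Write $x_{(j)}$ for the state of the $j$-th site and $x_{(1:j)}$ for the prefix of length $j$. A positive function $\psi$ on prefixes defines the controlled proposal
\begin{equation}\label{eq:q}
q(x)=\prod_{j=1}^J\frac{f(x_{(j)}|x_{(1:j-1)})\,\psi(x_{(1:j)})}{\sum_af(a|x_{(1:j-1)})\,\psi(x_{(1:j-1)}a)} .
\end{equation}
Drawing from $q$ and evaluating it both take $\bigo(J)$ values of $\psi$. The ideal choice is
\[
\psi^\star(z)=\PP_z(Y=y),
\]
which gives $q(x)=p(x|y)$ and has $\psi^\star(\emptyset)=p(y)$. When $z$ ends at a complete time step, $\psi^\star(z)$ is the usual BIF multiplied by the densities of the earlier observations.

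\subsection{Saddlepoint approximation of the backward information filter}
We assume that the counts satisfy
\begin{equation}\label{eq:counts}
\ym\geq C_0\,\Lambda^4d^6\ell^3/\bar\rho^{3}
\end{equation}
for a sufficiently large absolute constant $C_0$. When the counts are of order $N$ and $\rho$ is fixed, this allows horizons of order $\log N$ on networks with bounded $b$, and horizons as large as a power of $N$ on grids. Define
\begin{equation}\label{eq:tau}
F_z(h)=K_z(h)-h\cdot y,\qquad \tau=\exp\{-\bar\rho\,r^2\ym/6\}.
\end{equation}
The next result says that the saddlepoint formula of \citet{daniels} is accurate for all prefixes, down to the level $\tau$.

\begin{proposition}\label{prop:saddle}
Assume \eqref{eq:counts}. Let $z$ be a prefix and let $h\in[-r,r]^d$ satisfy $F_z(h)\leq1+\min_{[-r,r]^d}F_z$. Then
\begin{equation}\label{eq:chi}
\chi(z)=\tau+e^{F_z(h)}\det\{\Id+2\pi\Sigma_z(h)\}^{-1/2}
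\quad\text{satisfies}\quad
\frac16\leq\frac{\chi(z)}{\psi^\star(z)+\tau}\leq6 .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:saddle}. All ingredients of $\chi$ can be estimated with Algorithm~\ref{alg:sweep}.

\subsection{Controlled sequential Monte Carlo}
Used directly in \eqref{eq:q}, a constant-factor error could accumulate over the $J$ sites. \citet{sj} showed that coarse estimates on a tree of partial solutions can be refined to any accuracy, and \citet{roh} extended their argument to value functions. Algorithm~\ref{alg:bif} carries out this refinement with a branching estimator, an idea also used by \citet{av}.

\begin{algorithm}[ht]
\KwIn{Prefix $z$, accuracy $\eps$, and estimates $\hat\chi$ of \eqref{eq:chi}, computed when first needed and then stored}
place one particle at $z$\\
give each particle at an incomplete prefix $z'$, independently for each state $a$, a Poisson number of children at $z'a$ with mean $f(a|z')\hat\chi(z'a)/\hat\chi(z')$\\
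let $\Xi_z$ be the sum of $\{p(y|x)+\eps\tau\}/\hat\chi(x)$ over all particles at complete trajectories $x$\\
\KwOut{Unbiased estimate $\hat\chi(z)\Xi_z$ of $\psi^\star(z)+\eps\tau$}
\caption{Refinement of the BIF approximation}\label{alg:bif}
\end{algorithm}

Our approximation $\psi(z)$ is a median of averages of independent runs of Algorithm~\ref{alg:bif}, and is also stored once computed.

\begin{theorem}\label{thm:main}
Consider any network, any rates and any observations satisfying \eqref{eq:counts}, and let $\eps,\delta\in(0,1)$. There is a random positive function $\psi$, each value of which costs at most a universal polynomial in $N$, $T$, $1/\eps$ and $\log(1/\delta)$, such that with probability at least $1-\delta$,
\begin{equation}\label{eq:biferr}
\max_z\left|\log\frac{\psi(z)}{\psi^\star(z)+\eps\tau}\right|\leq\frac{\eps}{2J}.
\end{equation}
On this event, if $p(y)>0$, the proposal \eqref{eq:q} satisfies
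\begin{equation}\label{eq:klbound}
\KL\big(p(x|y)\mid q(x)\big)\leq\max_x\log\frac{p(x|y)}{q(x)}\leq\eps+\log\left(1+\frac{\eps\tau}{p(y)}\right).
\end{equation}
In particular, both quantities are at most $2\eps$ whenever $p(y)\geq\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The weight $W=p(X,y)/q(X)$ of one draw $X\sim q$ is unbiased for $p(y)$ for every positive $\psi$, so it is always valid within particle MCMC. When \eqref{eq:biferr} holds and $p(y)\geq\tau$, we have $W\leq e^{2\eps}p(y)$, so its relative variance is at most $e^{2\eps}-1$. A single particle then suffices. The proof also gives $W\leq e^{2\eps}\psi(\emptyset)$, so rejection sampling yields exact draws from the smoothing distribution, with acceptance probability at least $e^{-4\eps}$.

We next describe observations for which $p(y)\geq\tau$, and a cheaper sampler for short horizons. Write $m_t=\E[Y_t]$.

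\begin{proposition}\label{prop:cover}
(i) If $Y$ is drawn from the model, the probability that it satisfies \eqref{eq:counts} but has $p(Y)<\tau$ is at most $(2N)^{-3d}$.

(ii) If $y$ satisfies \eqref{eq:counts} and $\sum_t(y_t-m_t)^2/y_t\leq\bar\rho^2r^2\ym/18$, then $p(y)>\tau$.

(iii) Assume \eqref{eq:counts} and $p(y)>\tau$, and take $h$ as in Proposition~\ref{prop:saddle} with $z=\emptyset$. Draw $X$ under $\PP_{\emptyset,h}$ and accept it with probability $\prod_t\{\Bin(y_t;I_t,\rho_t)/\max_i\Bin(y_t;i,\rho_t)\}$. An accepted draw has law $p(x|y)$, and the acceptance probability is at least $(c\bar\rho/\Lambda)^{d/2}$.
\end{proposition}

The proof is in Appendix~\ref{app:cover}. For fixed $T$, $\Lambda$ and $\rho$, part (iii) and Proposition~\ref{prop:mix} show that, once $h$ is found, a draw within total variation distance $\eps$ of the smoothing distribution has expected cost $\bigo(N\log(N/\eps))$.

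Part (ii) matters for parameter inference, which needs the likelihood away from the data generating parameters. Fix $T$ and $\rho$, take regular networks, and suppose that the expected counts are of order $N$. Proposition~\ref{prop:cum} gives $\Var(Y_t)=\bigo(N)$. If $\rho$ and all the $\alpha_0^n,\lambda^n,\gamma^n$ are moved by at most $\zeta$, then coupling the inputs along each ancestry shows that $m_t$ moves by at most $2^{T+2}\zeta N$. Hence, with probability tending to one, the bound $2\eps$ applies at every parameter in a ball whose radius does not depend on $N$. The likelihood can be exponentially small in $N$ inside this ball.

\subsection{Lower bounds}
We first compare Theorem~\ref{thm:main} with coarse-graining. Let $N$ be a multiple of four and let the network consist of $N/2$ disjoint pairs. In half of the pairs both agents have $\alpha_0^n=1/4$, and in the others both have $\alpha_0^n=3/4$. Let $\lambda^n=\gamma^n=\rho=1/2$ and $T=1$.

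\begin{proposition}\label{prop:coarse}
Let $y$ be drawn from this model and let $\bar q$ be the proposal of \citet[Section 3.2]{jhj}. With probability tending to one as $N\to\infty$, we have $\KL(p(x|y)\mid\bar q(x))\geq cN$.
\end{proposition}

The proof is in Appendix~\ref{app:coarse}. All agents have the same infection and recovery rates, so clustering them by these rates changes nothing. In the same example $\Lambda=16$ is valid, and Proposition~\ref{prop:cover}(i) shows that our bound $2\eps$ applies with probability tending to one. The comparison is asymptotic and does not contradict the gains that \citet{jhj} report for $N=100$.

Our last result shows that a lower bound on the likelihood is unavoidable, and that ours is close to the best possible.

\begin{proposition}\label{prop:hard}
There is an absolute constant $C$ with the following property. Consider the instances that satisfy \eqref{eq:counts}, $\rho=1/2$ and $\ym\geq N/3$, and that belong to one of these classes:
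\begin{itemize}
\item[(a)] for a fixed $\Lambda\geq C$, those with $T=2$, $L\kappa\leq\Lambda$ and $p(y)\geq\exp\{-C\ym(\log\Lambda)^2/\Lambda^2\}$;
\item[(b)] for a fixed $T\geq C$, those with degrees at most four and $p(y)\geq\exp\{-C\ym(9/16)^T\}$.
\end{itemize}
Unless $\mathrm{NP}=\mathrm{RP}$, on neither class can a randomized polynomial-time algorithm estimate $p(y)$ within a factor of two with probability $2/3$, or sample from a law $q$ with $\KL(p(x|y)\mid q(x))=\bigo(\log N)$.
\end{proposition}

The proof is in Appendix~\ref{app:hard}. Class (a) matches the exponent in \eqref{eq:tau} up to a factor of order $\log^2\Lambda$. For class (b) one can take $\Lambda=10^{T+1}$. On networks of degree at most four, the tractable range of $-\log p(y)/\ym$ therefore shrinks exponentially with $T$, and no faster.

\section{Susceptible-Infected-Recovered model}\label{sec:sir}
In the SIR model of \citet[Section 4]{jhj}, an agent who recovers enters an absorbing third state. Their Proposition 4.1 is the counterpart of their SIS bound.

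\begin{proposition}\label{prop:sir}
All results of Sections~\ref{sec:tilt} and~\ref{sec:sis} hold for the SIR model, with the same $\Lambda$ and $\tau$.
\end{proposition}

To see this, note that the inputs of Section~\ref{sec:anc} also generate the SIR process, with the same parents. Appendices~\ref{app:tilt} and~\ref{app:csmc} use the dynamics only through three facts: the inputs on $A_v$ determine the state at $v$, the probabilities $f(a|z)$ are explicit, and there are at most three states. In the example of Proposition~\ref{prop:coarse} nobody is recovered at time zero, so the counts and the coarse-grained initial proposal are the same in both models. In the construction of Appendix~\ref{app:hard} no agent can be infected twice.

\section{Discussion}\label{sec:disc}
We have shown that the smoothing distribution of a heterogeneous network epidemic can be matched to any accuracy in polynomial time, for large counts whose likelihood is at least $\tau$. We have also shown that this level cannot be lowered by much.

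The results are theoretical. The constants and the degree of the polynomial in Theorem~\ref{thm:main} are large, and we have run no experiments. Condition \eqref{eq:counts} excludes outbreaks that start from a few cases, including the numerical example of \citet{jhj}. We do not know how far that condition can be weakened. Proposition~\ref{prop:hard} concerns unlikely observations, and it leaves open whether typical observations can be handled on every regular network over horizons much longer than $\log N$.

\small
\normalsize

\appendix
\section{Tilted distributions}\label{app:tilt}
Fix a prefix $z$ and drop it from the notation. To realize $\PP_z$, give each site of the prefix a constant input and no parents. This can only shrink the ancestries, so $|A_v|\leq L$ and $\sum_v\PP(u\in A_v)\leq\kappa$ still hold.

The record of $S\subseteq V$ is the set $\bigcup_{v\in S}A_v$, called its support, together with the inputs on that set. If $\sigma$ is a possible record of $S$, then $S$ has record $\sigma$ exactly when the inputs agree with $\sigma$ on its support. The probability $\PP(\sigma)$ of this event is therefore a product over the support. For each $v\in S$, the record determines $A_v$ and the indicator $\iota_v$ that $v$ is infected.

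\subsection{Cumulant bounds}\label{app:cum}
A polymer is a pair $\Gamma=(S,\sigma)$, where $S\neq\emptyset$ and $\sigma$ is a possible record of $S$ with two properties: $\iota_v=1$ for all $v\in S$, and the sets $(A_v)_{v\in S}$ have a connected intersection graph. Write $A(\Gamma)$ for its support, and let $w=1/(30\Lambda)$.

\begin{lemma}\label{lem:count}
Let $\sigma_0$ be a possible record of $\{v\}$. Summing over the polymers with $v\in S$ and $\sigma$ extending $\sigma_0$,
\[
\sum_{\Gamma=(S,\sigma)}\PP(\sigma)\,w^{|S|-1}e^{|A(\Gamma)|/L}\leq2e\,\PP(\sigma_0).
\]
\end{lemma}

\begin{proof}
Say that a site $v'$ touches a set $A$ at $u\in A$ if some path from $v'$ to $u$, each step going from a site to one of its parents, meets $A$ only at $u$. Paths of length zero are allowed. This event depends only on the inputs outside $A$, and it implies $u\in A_{v'}$. For fixed $A$ and $u$ we thus have
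\begin{equation}\label{eq:touch}
\sum_{v'}\PP(v'\text{ touches }A\text{ at }u)\leq\kappa .
\end{equation}

We rebuild a polymer with $|S|=k+1$ in $k$ steps, starting from $v$. The current set $A$ is the union of the ancestries of the elements of $S$ used so far. Its sites are listed in order of arrival, with ties broken by the order of $V$. By connectedness, some unused element of $S$ touches $A$. At step $i$, let $a_i$ be the first position in the list at which an unused element touches $A$. Let $v_i$ be the first such element, and append $A_{v_i}\setminus A$ to the list.

A site that touches the enlarged set at an old position also touched the previous set at that position. Hence $1\leq a_1\leq\dots\leq a_k\leq kL$. For $k\geq1$, the number of such sequences is $\binom{kL+k-1}{k}\leq(2eL)^k$.

Fix the sequence $(a_i)$ and the outcome of the first $i-1$ steps. Since $A$ contains the parents of its sites, $A_{v_i}\setminus A$ is the set reached from $v_i$ by paths that avoid $A$. For a given $v_i$, the possible values of this set and its inputs are therefore disjoint events that depend only on inputs outside $A$. By \eqref{eq:touch}, their probabilities sum to at most $\kappa$ over all choices at step $i$. Summing from step $k$ back to step $1$, the polymers with $|S|=k+1$ satisfy $\sum\PP(\sigma)\leq\PP(\sigma_0)(2eL\kappa)^k$.

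Finally $|A(\Gamma)|\leq(k+1)L$ and $2e^2L\kappa w\leq1/2$, so the sum in the lemma is at most $e\,\PP(\sigma_0)\sum_{k\geq0}2^{-k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cum}]
Let $h\in\mathbb C^d$ with $\|h\|_\infty\leq R=1/(40\Lambda)$, and set $w_{(t,n)}=\rho(e^{h_t}-1)$. Then $|w_v|\leq w$ and
\[
\E[e^{h\cdot Y}]=\E\prod_v(1+w_v\iota_v)=\sum_{S\subseteq V}\E\prod_{v\in S}w_v\iota_v .
\]
Give a polymer the weight $\omega(\Gamma)=\PP(\sigma)\prod_{v\in S}w_v$. For $B\subseteq V$, let $Z_B$ be the sum, over all collections of polymers with disjoint supports contained in $B$, of the product of their weights. Summing over the record of $S$ and splitting it into connected components gives $\E[e^{h\cdot Y}]=Z_V$.

If $u\in A(\Gamma)$, then $u\in A_v$ for some $v\in S$. Lemma~\ref{lem:count} therefore yields
\begin{equation}\label{eq:kp}
\sum_{\Gamma:\,u\in A(\Gamma)}|\omega(\Gamma)|e^{|A(\Gamma)|/L}\leq2ew\sum_v\PP(u\in A_v)\leq\frac1L .
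\end{equation}
We show by induction on $|B|$ that $Z_B\neq0$ and $|Z_{B\setminus\{u\}}|\leq e^{1/L}|Z_B|$ for all $u\in B$. We have $Z_\emptyset=1$ and
\[
Z_B=Z_{B\setminus\{u\}}+\sum_{\Gamma:\,u\in A(\Gamma)\subseteq B}\omega(\Gamma)Z_{B\setminus A(\Gamma)}.
\]
The induction hypothesis gives $|Z_{B\setminus A(\Gamma)}|\leq e^{(|A(\Gamma)|-1)/L}|Z_{B\setminus\{u\}}|$. By \eqref{eq:kp}, it follows that $|Z_B/Z_{B\setminus\{u\}}|\geq1-e^{-1/L}/L\geq e^{-1/L}$, which completes the induction. Thus $K=\log Z_V$ is analytic for $\|h\|_\infty\leq R$.

Regard $Z_V$ as a polynomial in the separate variables $w_v$. The ratio bound and Lemma~\ref{lem:count}, summed over the records $\sigma_0$ with $\iota_v=1$, give
\[
\left|\frac{\partial\log Z_V}{\partial w_v}\right|
\leq\sum_{\Gamma:\,v\in S}\PP(\sigma)w^{|S|-1}\left|\frac{Z_{V\setminus A(\Gamma)}}{Z_V}\right|
\leq2e\,\PP(\iota_v=1).
\]
By the chain rule, $|\partial_tK|\leq2e^{1+R}m_t\leq6m_t$. Since $\partial_tK(0)=m_t$, the Schwarz lemma along the complex line through $h$ gives $|\partial_tK(h)-m_t|\leq7m_t\|h\|_\infty/R$. This is at most $m_t/10$ when $\|h\|_\infty\leq2r=R/75$. The other two bounds are Cauchy's estimates for $\partial_tK$ on polydiscs of radius $R/2$.
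\end{proof}

\subsection{Convergence of the sweeps}\label{app:mix}
\begin{proof}[Proof of Proposition~\ref{prop:mix}]
A sweep needs one forward pass for the states and one backward pass for the ancestries of the marks, so it costs $\bigo(J)$.

Let $U$ denote the inputs and let $\zeta_v(U)$ indicate that $v$ is favoured. The tilted law of $U$ is proportional to $\PP(U)\prod_{v=(t,n)}(1-p_t)^{-\zeta_v(U)}$. The joint law of $U$ and the set $S$ of marks is then proportional to
\[
\PP(U)\prod_{v=(t,n)\in S}\zeta_v(U)\frac{p_t}{1-p_t}.
\]
The product depends on $U$ only through the record of $S$. Given $S$ and its record, the other inputs thus have their original law, and a sweep preserves the tilted law.

Now couple two copies by using the same uniform variables for marking and the same fresh inputs $U'$. Call a site good if its record is the same in both copies, and bad otherwise. Let $D$ be the number of bad sites. A good site is marked in both copies or in neither. Let $G$ be the union of the ancestries of the marked good sites. The copies have equal inputs on $G$, they keep these inputs, and $G$ contains the parents of its sites. Let $G'$ be the union, over both copies, of the ancestries of the marked bad sites. Since $p_t\leq r$, the expected size of $G'$ is at most $2LrD$. Moreover $G'$ is independent of $U'$.

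Suppose that the ancestry $A_v(U')$, computed from the fresh inputs alone, misses $G'$. After the sweep, both copies carry the common old inputs on $G$ and the inputs $U'$ on $A_v(U')\setminus G$. The set $G\cup A_v(U')$ then contains the parents of its sites in both copies, so $v$ is good. The expected number of bad sites after the sweep is therefore at most $2L\kappa rD\leq D/2$. Initially $D\leq J$, and the copies coincide when $D=0$. Starting one copy from the tilted law proves the claim.
\end{proof}

\section{Controlled sequential Monte Carlo}\label{app:csmc}
In this appendix $\|\xi\|^2=\sum_ty_t\xi_t^2$. We take $C_0$ large enough for each inequality that invokes \eqref{eq:counts}. In particular,
\begin{equation}\label{eq:tausmall}
e^{-r\ym/4}\leq\tau\leq(2N)^{-4d}.
\end{equation}

\subsection{Saddlepoint approximation}\label{app:saddle}
Fix $z$ and drop it from the notation. Let $\hat h$ minimize the convex function $F$ over $[-r,r]^d$. For every real $h$,
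\begin{equation}\label{eq:tiltid}
\psi^\star=e^{F(h)}\,\PP_h(Y=y).
\end{equation}

\begin{lemma}\label{lem:llt}
Assume \eqref{eq:counts} and $e^{F(\hat h)}>\tau$. Let $\mathcal G=\det\{2\pi\Sigma(\hat h)\}^{-1/2}$. Then $y_t/2\leq m_t\leq2y_t$ for all $t$, and
\[
\mathcal G\geq(2N)^{-d},\qquad \mathcal G/2\leq\PP_{\hat h}(Y=y)\leq2\mathcal G .
\]
\end{lemma}

\begin{proof}
We first locate the minimizer. Let $e_t$ be the $t$-th unit vector. By Proposition~\ref{prop:cum}, $m_t>2y_t$ would give $F(-re_t)\leq-0.8ry_t$, and $m_t<y_t/2$ would give $F(re_t)\leq-0.45ry_t$. Both contradict $e^{F(\hat h)}>\tau$, so $y_t/2\leq m_t\leq2y_t$.

These inequalities have two consequences. For $h\in[-r,r]^d$ we have $1-\rho_t=\bar\rho/c_t\geq0.9\bar\rho$ and $\E_h[\rho_tI_t]=\partial_tK(h)\geq0.45y_t$. The law of total variance, conditioning on $X$, gives
\begin{equation}\label{eq:convex}
\xi^\top\Sigma(h)\xi\geq\sum_t(1-\rho_t)\E_h[\rho_tI_t]\,\xi_t^2\geq\frac{\bar\rho}3\|\xi\|^2 .
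\end{equation}
Also, for complex $\|h\|_\infty\leq2r$, the symmetry of the derivatives gives
\[
|\partial_{s'}\partial_s\partial_tK|\leq C\Lambda^2\min(y_{s'},y_s,y_t)\leq C\Lambda^2(y_{s'}y_sy_t/\ym)^{1/2}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:counts},
\begin{equation}\label{eq:third}
|\nabla^3K(h)[\xi,\xi',\xi'']|\leq\beta\|\xi\|\|\xi'\|\|\xi''\|,\qquad
\beta=\frac{C\Lambda^2d^{3/2}}{\ym^{1/2}}\leq\frac{C}{C_0^{1/2}}\left(\frac{\bar\rho}{d\ell}\right)^{3/2}.
\end{equation}
From \eqref{eq:convex} we obtain
\begin{equation}\label{eq:growth}
F(h)\geq F(\hat h)+\bar\rho\|h-\hat h\|^2/6,\qquad h\in[-r,r]^d .
\end{equation}
If $\hat h$ were on the boundary, taking $h=0$ would give $F(\hat h)\leq-\bar\rho r^2\ym/6=\log\tau$. So $\hat h$ is interior and $\nabla K(\hat h)=y$. Hadamard's inequality and $\Sigma_{tt}\leq N^2/4$ give $\mathcal G\geq(2N)^{-d}$.

We now use Fourier inversion:
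\[
\PP_{\hat h}(Y=y)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\varphi(\xi)\,\mathrm d\xi,\qquad
\varphi(\xi)=\E_{\hat h}[e^{\mathrm i\xi\cdot(Y-y)}].
\]
Let $\mathcal B=\{\xi:\|\xi\|^2\leq100d\ell/\bar\rho\}$. On $\mathcal B$ we have $\|\xi\|_\infty\leq r$ by \eqref{eq:counts}. Taylor's formula for $K(\hat h+\mathrm i\xi)$ and \eqref{eq:third} then give
\[
|\log\varphi(\xi)+\xi^\top\Sigma(\hat h)\xi/2|\leq\beta\|\xi\|^3/6\leq0.01 .
\]
The integral of $(2\pi)^{-d}e^{-\xi^\top\Sigma(\hat h)\xi/2}$ over $\mathbb R^d$ is $\mathcal G$. Outside $\mathcal B$ the quadratic form is at least $100d/3$ by \eqref{eq:convex}, so Markov's inequality bounds that part of the integral by $0.03\mathcal G$. The contribution of $\mathcal B$ to the inversion formula is thus within $0.05\mathcal G$ of $\mathcal G$.

Outside $\mathcal B$ we use the reporting noise. For $|s|\leq\pi$ and $p\in[0,1]$,
\begin{equation}\label{eq:bincf}
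|1-p+pe^{\mathrm is}|=\{1-2p(1-p)(1-\cos s)\}^{1/2}\leq e^{-p(1-p)s^2/5}.
\end{equation}
Conditioning on $X$, we get
\[
|\varphi(\xi)|\leq e^{-\bar\rho\|\xi\|^2/25}+\sum_t\PP_{\hat h}(\rho_tI_t<y_t/4).
\]
On the event $\rho_tI_t<y_t/4$, Markov's inequality gives $\PP_{\hat h}(Y_t\leq y_t/2\mid X)\geq1/2$. Along the segment from $\hat h$ to $\hat h-re_t$ we have $\partial_tK\geq0.9m_t\geq3y_t/4$, because $y_t=\partial_tK(\hat h)\leq1.1m_t$. Chernoff's bound then yields
\[
\PP_{\hat h}(\rho_tI_t<y_t/4)\leq2\PP_{\hat h}(Y_t\leq y_t/2)\leq2e^{ry_t/2-3ry_t/4}\leq2(2N)^{-4d},
\]
where the last step is \eqref{eq:tausmall}. Hence $|\varphi|\leq(1+2d)(2N)^{-4d}\leq0.05\mathcal G$ outside $\mathcal B$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:saddle}]
If $e^{F(\hat h)}\leq\tau$, then $\psi^\star\leq\tau$ by \eqref{eq:tiltid}. The determinant in \eqref{eq:chi} is at least one, so $\tau\leq\chi\leq(1+e)\tau$ and the claim holds.

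Otherwise Lemma~\ref{lem:llt} and the inequalities in its proof apply. By \eqref{eq:growth}, $\|h-\hat h\|^2\leq6/\bar\rho$. Using \eqref{eq:third}, \eqref{eq:counts} and \eqref{eq:convex},
\[
\left|\xi^\top\{\Id+2\pi\Sigma(h)-2\pi\Sigma(\hat h)\}\xi\right|
\leq\left(\frac1{\ym}+2\pi\beta\sqrt{6/\bar\rho}\right)\|\xi\|^2
\leq\frac{2\pi\,\xi^\top\Sigma(\hat h)\xi}{10d}.
\]
So the ratio of $\det\{\Id+2\pi\Sigma(h)\}$ to $\det\{2\pi\Sigma(\hat h)\}$ lies in $[0.9,e^{0.1}]$. By \eqref{eq:tiltid} at $\hat h$, the ratio $(\chi-\tau)/\psi^\star$ lies between $e^{-0.05}/2>1/6$ and $2e/\sqrt{0.9}<6$.
\end{proof}

\subsection{Performance of the proposal}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are fewer than $3^{J+1}$ prefixes. Set $\delta'=\delta/(2\cdot3^{J+1})$, so that $\log(1/\delta')$ is polynomial.

We first compute $\hat\chi(z)$. For $h\in[-r,r]^d$, the entries of $\nabla K_z(h)$ and $\Sigma_z(h)$ are means and covariances of variables in $[0,N]$ under $\PP_{z,h}$. Also $K_z(h)$ is the mean of $h\cdot Y$ under $\PP_{z,sh}$, with $s$ uniform on $[0,1]$. By Proposition~\ref{prop:mix} and Hoeffding's inequality, empirical moments estimate all these quantities to additive error $\eta$, at a cost polynomial in $N$, $T$, $1/\eta$ and the logarithm of the inverse failure probability.

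To find $h$, run $k$ steps of projected gradient descent for $F_z$ on $[-r,r]^d$, with step size $1/(N\sqrt k)$ and estimated gradients $g_i$ at the iterates $h^{(i)}$. The cube has Euclidean diameter at most $\sqrt d$, and $\|g_i\|_2\leq N\sqrt d$. Telescoping $\|h^{(i)}-\hat h\|_2^2$ gives $k^{-1}\sum_ig_i\cdot(h^{(i)}-\hat h)\leq Nd/\sqrt k$. By convexity, the average iterate has $F_z$ within $Nd/\sqrt k+d\eta$ of the minimum. This is at most one for $k=4N^2d^2$ and $\eta=1/(2d)$.

At that point, estimate $F_z$ to error $1/10$ and the entries of $\Sigma_z$ to error $1/(100d^2)$. Since $\Id+2\pi\Sigma_z\succeq\Id$, these errors change \eqref{eq:chi} by a factor of less than two. Allow a total failure probability $\delta'$ for each prefix. By Proposition~\ref{prop:saddle}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:pilot}
\frac1{12}\leq\frac{\hat\chi(z)}{\psi^\star(z)+\tau}\leq12\qquad\text{for all }z.
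\end{equation}
Each prefix uses its own random numbers. Computing the values on demand is therefore equivalent to drawing the whole function $\hat\chi$ in advance. We condition on $\hat\chi$ and assume \eqref{eq:pilot}.

Next we analyse Algorithm~\ref{alg:bif}. The function $H=\psi^\star+\eps\tau$ satisfies $H(z)=\sum_af(a|z)H(za)$. Backward induction gives $\E[\Xi_z]=H(z)/\hat\chi(z)\in[\eps/12,12]$. The expected number of particles at prefixes of length $j$ is $\E_z[\hat\chi(X_{(1:j)})]/\hat\chi(z)$, which is at most $144$ by \eqref{eq:pilot}. The variance formula for compound Poisson sums reads
\[
\Var(\Xi_z)=\sum_a\frac{f(a|z)\hat\chi(za)}{\hat\chi(z)}\left\{\Var(\Xi_{za})+(\E[\Xi_{za}])^2\right\}.
\]
Iterating it bounds $\Var(\Xi_z)$ by $12^2$ times the expected number of descendants, hence by $144^2J$. One run thus has relative variance at most $CJ/\eps^2$ and uses $\bigo(J)$ particles on average.

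By Chebyshev's inequality, the average of $CJ^3/\eps^4$ runs is within a factor $e^{\eps/(2J)}$ of $H(z)$ with probability at least $0.9$. Stop this computation, and return zero, if the number of particles exceeds ten times the above bound on its mean. The success probability is still at least $0.8$, and the cost is now bounded in all cases. Let $\psi(z)$ be the larger of $\eps\tau$ and the median of $C\log(1/\delta')$ independent averages. Hoeffding's inequality and a union bound over $z$ prove \eqref{eq:biferr}.

Finally, replacing $\psi$ by $H$ changes each of the $J$ factors of \eqref{eq:q} by a factor of at most $e^{\eps/J}$, and the resulting product telescopes. Therefore
\[
q(x)\geq e^{-\eps}p(x)\frac{H(x)}{H(\emptyset)}\geq e^{-\eps}\frac{p(x,y)}{p(y)+\eps\tau}.
\]
This gives \eqref{eq:klbound}, and also $W\leq e^\eps H(\emptyset)\leq e^{2\eps}\psi(\emptyset)$.
\end{proof}

\subsection{Observations covered by the guarantee}\label{app:cover}
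\begin{proof}[Proof of Proposition~\ref{prop:cover}]
For (i), there are at most $(2N)^d$ observation sequences, and each one in the event has probability below $(2N)^{-4d}$ by \eqref{eq:tausmall}.

For (ii), let $\mathcal X=\sum_t(y_t-m_t)^2/y_t$. The hypothesis implies $|y_t-m_t|\leq y_t/2$, so \eqref{eq:convex} holds. For $h\in[-r,r]^d$,
\[
F(h)\geq h\cdot(m-y)+\frac{\bar\rho}6\|h\|^2\geq-\frac{3\mathcal X}{2\bar\rho}\geq\frac12\log\tau .
\]
Lemma~\ref{lem:llt}, \eqref{eq:tiltid} and \eqref{eq:tausmall} give $p(y)\geq\tau^{1/2}(2N)^{-d}/2>\tau$.

For (iii), an accepted draw has law $\PP_h(X=x\mid Y=y)$, which equals $p(x|y)$ because the tilt depends only on $Y$. The acceptance probability is $\PP_h(Y=y)/\prod_t\max_i\Bin(y_t;i,\rho_t)$. Since $e^{F(\hat h)}\geq p(y)>\tau$, Lemma~\ref{lem:llt} applies. With \eqref{eq:tiltid}, Hadamard's inequality and Proposition~\ref{prop:cum}, it gives
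\[
\PP_h(Y=y)\geq e^{-1}\PP_{\hat h}(Y=y)\geq\prod_t(C\Lambda y_t)^{-1/2}.
\]
It remains to note that $\Bin(y_t;i,\rho_t)\leq C(\bar\rho y_t)^{-1/2}$ for all $i$. This follows by integrating the $i$-th power of \eqref{eq:bincf} when $i\rho_t\geq y_t/2$, and from Chebyshev's inequality otherwise.
\end{proof}

\section{Lower bounds}
For any event $E$, the data processing inequality gives
\begin{equation}\label{eq:dpi}
\KL(p(x|y)\mid q(x))\geq p(E|y)\log\{1/q(E)\}-\log2 .
\end{equation}

\subsection{The coarse-grained proposal}\label{app:coarse}
\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
In this model $\E[I_0]=N/2$ and $\E[I_1]=11N/32$. The pairs are independent, so $y/N\to(1/4,11/64)$ in probability. By the definition of the coarse-grained proposal and binomial thinning,
\[
\bar q(I_0=i)\propto\PP(I_0=i)\;\Bin(y_0;i,\tfrac12)\;
\PP\left\{\Bin(i,\tfrac14)+\Bin(N-i,\tfrac{i}{4N})=y_1\right\},
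\]
where the last two binomial variables are independent.

Each factor is the probability that a sum of at most $N$ independent Bernoulli variables equals a given integer. For $i/N$ near $1/2$, we can tilt the sum so that this integer is its mean. An integer mean of such a sum is a mode \citep{darroch}, so its tilted probability lies in $[1/(N+1),1]$. The product is therefore $\exp\{-N\Phi(i/N)+o(N)\}$, uniformly for $i/N$ near $1/2$. Here $\Phi=\Phi_1+\Phi_2+\Phi_3$ is the sum of the three Cram\'er transforms, which are smooth near $1/2$.

The functions $\Phi_1$ and $\Phi_2$ are nonnegative and vanish at $1/2$, so their derivatives vanish there. The third function is
\[
\Phi_3(u)=\sup_{w>-1}\left\{\tfrac{11}{64}\log(1+w)-u\log(1+\tfrac w4)-(1-u)\log(1+\tfrac{uw}4)\right\}.
\]
At $u=1/2$ the coarse-grained mean of $Y_1/N$ is $12/64>11/64$, so the maximizer has $w<0$. By the envelope theorem,
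\[
\Phi'(1/2)=\Phi_3'(1/2)=\log\frac{1+w/8}{1+w/4}-\frac{w/8}{1+w/8}>0 .
\]
Hence there are $u_0<1/2$ close to $1/2$, and $\eta,c>0$, such that $\Phi(u)\geq\Phi(u_0)+3c$ whenever $|u-1/2|\leq\eta$. Let $E=\{|I_0/N-1/2|\leq\eta\}$. Comparison with $i=\lfloor u_0N\rfloor$ gives $\bar q(E)\leq e^{-2cN}$ with probability tending to one. On the other hand $\E[p(E|Y)]=\PP(E)\to1$, so $p(E|Y)\to1$ in probability. The claim follows from \eqref{eq:dpi}.
\end{proof}

\subsection{Computational hardness}\label{app:hard}
We use the following result \citep{ak,cc}. There is an $\eta>0$ such that, given a cubic graph on $k$ vertices and an integer $s$, it is NP-hard to distinguish the case where some vertex cover has size at most $s$ from the case where all have size greater than $s+\eta k$. Fix a rational $a\in(0,1)$ with $a^\eta\leq1/99$.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
The construction uses a rooted tree $\mathcal T$ and an integer $Q\geq2$. They are chosen at the end and do not depend on $k$, which we may assume large. There are three kinds of agents.
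\begin{itemize}
\item Each vertex of the cubic graph is an agent with $\alpha_0^n=a/(1+a)$, $\lambda^n=0$ and $\gamma^n=1$.
\item Each edge is replaced by a copy of $\mathcal T$ whose root is joined to the two endpoints. These agents have $\alpha_0^n=0$, $\lambda^n=1$ and $\gamma^n=0$.
\item With $n_0$ the number of agents so far, add $M=2Qn_0^2$ agents in disjoint pairs, with $\alpha_0^n=1$ and $\lambda^n=\gamma^n=0$. They are always infected.
\end{itemize}
Let $\rho=1/2$, $y_t=M/2$ for $t<T$, and $y_T=M/2+M/(2Q)$. Then $\ym\geq N/3$, and \eqref{eq:counts} holds for large $k$.

These observations act as an exponential tilt. Put $h_t=0$ for $t<T$ and $h_T=-\log(1-1/Q)\in[1/Q,\log2]$, so that $M-y_t=Me^{-h_t}/2$. For $0\leq i\leq n_0$,
\[
\frac{\Bin(y_t;M+i,\frac12)}{\Bin(y_t;M,\frac12)}=e^{ih_t}\prod_{j=1}^i\frac{1+j/M}{1+2je^{h_t}/M}\in[e^{ih_t-1},e^{ih_t}],
\]
because each factor of the product lies in $[e^{-4j/M},1]$. Writing $G=\prod_t\Bin(y_t;M,\frac12)$, we obtain
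\begin{equation}\label{eq:lintilt}
e^{-d}\,G\,e^{h_T(I_T-M)}\leq p(y|x)\leq G\,e^{h_T(I_T-M)} .
\end{equation}
The divergence of a Bernoulli law with mean $1/2+1/(2Q)$ from the fair one is at most $1/Q^2$. Hence $G\geq(M+1)^{-d}e^{-M/Q^2}$, and for large $k$,
\begin{equation}\label{eq:hardlik}
p(y)\geq\exp(-3\ym/Q^2).
\end{equation}

Let $S$ be the set of vertex agents infected at time zero. No vertex agent is infected later. The root attached to an edge $\mathsf e$ is infected at time one with probability $|\mathsf e\cap S|/D$, where $D$ is its degree. If it is not, its tree is never infected. If it is, let $\Theta$ be the number of infected agents in its tree at time $T$. Set $B=(\E[e^{h_T\Theta}]-1)/D$, which is a fixed rational number. The trees are independent given $S$. By \eqref{eq:lintilt}, the joint probability of $S$ and $y$ is, up to a factor in $[e^{-d},1]$,
\[
G(1+a)^{-k}\,\Omega(S),\qquad \Omega(S)=a^{|S|}\prod_{\mathsf e}(1+B|\mathsf e\cap S|).
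\]

Suppose that $B\geq1/a$. Let $\nu(S)$ be $|S|$ plus the number of edges not covered by $S$, so that some vertex cover has size at most $\nu(S)$. A covered edge contributes a factor in $[B,3B]$ to $\Omega(S)$, and an uncovered edge contributes $1\leq aB$. Thus a cover of size at most $s$ has $\Omega(S)\geq B^{3k/2}a^s$, whereas
\[
\sum_{S:\,\nu(S)>s+\eta k}\Omega(S)\leq2^k(3B)^{3k/2}a^{s+\eta k}\leq9^{-k}B^{3k/2}a^s .
\]
If all covers are larger than $s+\eta k$, this sum includes every $S$. An estimate of $p(y)$ within a factor of two therefore distinguishes the two cases.

For sampling, let $E=\{\nu(S)\leq s+\eta k\}$. This event is empty when all covers are large, and $p(E|y)\geq1/2$ when a cover of size at most $s$ exists. In the latter case, a divergence of $\bigo(\log N)$ and \eqref{eq:dpi} give $q(E)\geq N^{-\bigo(1)}$, so polynomially many draws distinguish the two cases. Either algorithm thus implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

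It remains to choose $\mathcal T$ and $Q$ so that $B\geq1/a$.

For (a), let $\mathcal T$ be a star with $n_1=\lfloor\Lambda/100\rfloor$ leaves, rooted at its centre, and let $Q=\lfloor n_1/(2\log n_1)\rfloor$. With $T=2$ we have $\Theta=n_1+1$ and $D=n_1+2$. Hence $B\geq(n_1^2-1)/(n_1+2)\geq1/a$ for large $\Lambda$. Balls of radius two hold at most $3n_1+7$ agents and $L\leq7$, so $L\kappa\leq21(3n_1+7)\leq\Lambda$. The likelihood bound follows from \eqref{eq:hardlik}.

For (b), let $\mathcal T$ be the complete binary tree of depth $T-1$, so that $D=4$ and all degrees are at most four. A susceptible agent whose parent in the tree is infected becomes infected with probability at least $1/3$ at each step. Given that the root is infected at time one, an agent at depth $j$ is therefore infected at time $T$ with probability at least $\PP\{\Bin(T-1,1/3)\geq j\}$. Consequently
\[
\E[\Theta]\geq\sum_{j=0}^{T-1}2^j\,\Bin(j;T-1,\tfrac13)=(4/3)^{T-1}.
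\]
Take $Q=\lfloor a(4/3)^{T-1}/4\rfloor$, which is at least two for large $T$. Then $B\geq\E[\Theta]/(4Q)\geq1/a$, and the likelihood bound again follows from \eqref{eq:hardlik}.
\end{proof}

The values zero and one in this construction are not essential. Moving each of them into $(0,1)$ by $2^{-N^2}$ changes the law of $(X,Y)$ by at most $2J2^{-N^2}$ in total variation, which is negligible beside \eqref{eq:hardlik}. The bounds on $L$ and $\kappa$ are unaffected, since they use only the network.

\end{document}
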